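# ONE OFF-POLICY WITNESS: HOW OFTEN DOES THE RETRACE DISCREPANCY DETECT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Retrace discrepancy tests for partial observability by comparing two off-policy value functions with different trace parameters. If it is nonzero for one *on-policy* pair of behaviour and target, it is known to be nonzero for almost every pair. This guarantee says nothing about the environments that only off-policy evaluation can detect. We ask what a single *off-policy* witness guarantees, and find that the answer depends on whether one critic is one-step TD.

Let $N=|\mathcal S||\Omega|(|\mathcal A|+1)$ measure the size of the POMDP. If one trace parameter is zero, any witness forces a uniformly random pair to detect with probability at least $1/N$ for two actions, and at least $1/N^3$ in general. The two-action bound is optimal up to logarithmic factors. If both parameters are positive, the detecting pairs can encode the satisfying assignments of any 3-CNF formula. Detection can then be exponentially rare, and deciding whether a witness exists is NP-complete. Finally, an arbitrarily small irrational change of exponent in the trace restores almost-everywhere detection. The resulting rule detects every environment that any trace rule detects, which no semialgebraic rule does.

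## 1 INTRODUCTION

When observations are Markov, temporal-difference methods agree on the value of a policy however far they look ahead before bootstrapping. Allen et al. (2024) turned this invariance into a test. Their λ-discrepancy compares two TD(λ) fixed points, and a nonzero value shows that the agent's representation is missing information. The agent need not search for a revealing policy, because if one policy reveals the problem then almost all do.

Anonymous (2026) extended the test to replayed data using Retrace (Munos et al., 2016). That work proves two detection results. An on-policy witness implies detection for almost every behaviour–target pair. Moreover, off-policy evaluation detects strictly more: Parity Check has no on-policy witness, yet almost every off-policy pair detects it.

The second result is a calculation for one environment. *Is the additional detection power always this easy to use?* The obstacle is clipping. Retrace treats an action differently according to whether the target takes it more or less often than the behaviour. This divides the policy pairs into exponentially many cells, and the discrepancy is analytic only within each cell. An on-policy witness touches all the cells. An off-policy witness may touch only one, so with two actions the existing argument guarantees a detection probability of just $2^{-|\Omega|}$. Anonymous (2026, Appendix A.6) exhibits one behaviour for which only half of the targets detect. A single behaviour is a null set, however, so the question for pairs is left open.

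We answer it using a symmetry of Retrace. The expected trace depends on the policies through $\min(\mu,\pi)$, so it does not record which policy supplied the minimum. When one critic is one-step TD, exchanging behaviour and target probabilities arranges the different cells into a low-rank matrix, and such a matrix cannot be too sparse. When both critics use multi-step traces, this structure disappears and bootstrapping can evaluate a Boolean formula.

Our main contributions are:

- With one TD(0) critic, we prove that any witness gives inverse-polynomial detection probability. We give matching examples for two actions and for a bounded number of observations. In particular, the almost-everywhere law fails off policy.
- With two positive trace parameters, we show that detection can be exponentially rare and that deciding its possibility is NP-complete. We also show that rare signals are necessarily faint.
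- We give a trace, never larger than that of Retrace, for which any witness implies almost-everywhere detection.

## 2 BACKGROUND

### 2.1 Retrace under partial observability

We use the model of Anonymous (2026). A POMDP has finite latent states $\mathcal S$, observations $\Omega$ and actions $\mathcal A$, with $n=|\mathcal A|\ge2$. It has transitions $T$, an observation function $\Phi$, a fixed initial law, rewards bounded by $R_{\max}$ and a discount $0<\gamma<1$. The pair $z=(s,\omega)$ is a Markov state. Unreachable pairs and observations are discarded.

Policies are vectors indexed by $X=\Omega\times\mathcal A$, and we call each set $\{\omega\}\times\mathcal A$ a *row*. The policy space is $\Pi$, with relative interior $\Pi^\circ$. A fixed finite memory can be included in the state and observation.

For $y\in\mathbb R^X$, define the matrix
$$K(y)_{(z,a),(z',b)}=T(s'\mid s,a)\,\Phi(\omega'\mid s')\,y(\omega',b).$$
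Let $r$ be the latent reward vector, and let $J$ lift functions of $(\omega,a)$ to functions of $(z,a)$. For a behaviour $\mu\in\Pi^\circ$, the matrix $W_\mu$ averages over $z$ given $\omega$ under the discounted occupancy of $\mu$. It is stochastic, rational in $\mu$, and satisfies $W_\mu J=I$.

A trace coefficient $c$ enters only through the weights $y_x=\mu_xc_x$. Call $(\mu,\pi,y)$ *admissible* if $\mu\in\Pi^\circ$, $\pi\in\Pi$ and $0\le y\le\pi$. The return operator is
$$\begin{aligned}\mathcal Rq&=q+W_\mu(I-\gamma K(y))^{-1}\big[r+(\gamma K(\pi)-I)Jq\big]\\&=W_\mu(I-\gamma K(y))^{-1}\big[r+\gamma K(\pi-y)Jq\big].\end{aligned}\tag{1}$$
For admissible triples it is a $\gamma$-contraction (Anonymous, 2026, Theorem 1). Substitution shows that its unique fixed point is
$$Q(\mu,\pi,y)=W_\mu(I-\gamma M)^{-1}r,\qquad M=K(y)+K(\pi-y)JW_\mu.\tag{2}$$
This is the off-policy form of a formula of Allen et al. (2024). Since $M$ is stochastic, $Q$ is a rational function whose denominator vanishes at no admissible triple.

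### 2.2 Witnesses and detection probability

Retrace uses $y=\lambda m$, where $m=\min(\mu,\pi)$ coordinatewise. For distinct $\lambda_1,\lambda_2\in[0,1]$, the *Retrace discrepancy* is
$$D_{\mu,\pi}=\big\|Q(\mu,\pi,\lambda_1m)-Q(\mu,\pi,\lambda_2m)\big\|_\infty.$$
A pair $(\mu,\pi)\in\Pi^\circ\times\Pi$ *detects*, or is a *witness*, if $D_{\mu,\pi}>0$. The *detection probability* $p$ is the probability that two independent uniformly distributed policies form a witness. Theorem 3 of Anonymous (2026) gives $p=1$ whenever there is an on-policy witness.

## 3 DETECTION FROM AN OFF-POLICY WITNESS

We first reduce the question to counting clipping cells. We then treat a zero trace parameter and two positive parameters in turn, and finally change the trace. Throughout, $N=|\mathcal S||\Omega|(n+1)$.

### 3.1 Clipping patterns

A *pattern* is a vector $\sigma\in\{0,1\}^X$ with no constant row. Its *cell* consists of the fully supported pairs with $\pi_x<\mu_x$ where $\sigma_x=1$ and $\pi_x>\mu_x$ where $\sigma_x=0$. The cells are open and convex, and their union is dense and has full measure. On the cell of $\sigma$, the minimum $m$ equals the linear map
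$$m^\sigma(\mu,\pi)_x=\mu_x+\sigma_x(\pi_x-\mu_x).$$
The difference of the two critics is therefore a rational function $F^\sigma(\mu,\pi)$ on this cell.

Call $\sigma$ *visible* if $F^\sigma\not\equiv0$. Almost every pair in a visible cell detects, and no pair in another cell does. By continuity, a witness exists if and only if some pattern is visible. Writing $V$ for the set of visible patterns and $\nu$ for the law of the pattern of a uniform pair, we have $p=\nu(V)$.

**Lemma 1** (Law of the clipping pattern). *Under $\nu$ the rows are independent. Each row is distributed as the first $n$ bits of a uniformly random string with $n-1$ zeros and $n-1$ ones.*

In particular, $\nu$ is uniform on $2^{|\Omega|}$ patterns when there are two actions.

### 3.2 A one-step critic makes witnesses common

**Theorem 2** (Inverse-polynomial detection). *Let $\lambda_1>\lambda_2=0$ and suppose that a witness exists. If $n=2$, then $p\ge1/N$. For every $n$,*
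$$p\ \ge\ \frac1{N^2\min\{N,2^{|\Omega|}\}}\ \ge\ \frac1{N^3}.$$

The TD(0) value does not depend on the trace. Its residual under the other critic's operator is therefore a sum of $N$ products, each with one factor depending on $(\mu,\pi)$ and one depending on $m$. Exchanging coordinates of $\mu$ and $\pi$ changes the cell but preserves $m$. This yields a matrix of rank at most $N$ whose rows are supported on translates of one set of visible patterns. With two actions, that proves the bound directly. With more actions the exchanges must preserve normalisation, and we combine three of them to reach the law $\nu$ exactly. Appendix A gives the proof.

The bound extends to generic trace parameters, and it can be used without changing the behaviour policy.

**Corollary 3** (Generic traces and a single behaviour).

1. *Suppose a POMDP has a witness for some pair of trace parameters. Then, for every $\lambda_2$, the bounds of Theorem 2 hold for all but finitely many $\lambda_1$.*
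2. *Fix any trace parameters and draw $\mu',\pi'$ independently and uniformly. For almost every $\mu$, the target $\pi=\mu+\frac12(\min_x\mu_x)(\pi'-\mu')$ detects with probability exactly $p$.*

With two actions and a TD(0) critic, $\lceil N\ln(1/\delta)\rceil$ random targets against one generic behaviour thus find a witness with probability at least $1-\delta$, if any exists.

### 3.3 The almost-everywhere law fails

Consider two actions and five observations: three cues $o_1,o_2,o_3$, a lever $v$ and a marker $\#$. Observations are independent and uniform. Only the fourth step can be rewarded, and only if the agent sees $\#$ and takes action 1.

Let $\chi(i,i')$ be $+1$ if $i'=i+1$ modulo 3, $-1$ if $i'=i-1$, and zero otherwise. The reward is $\chi(i,i')$ if the first three steps were $(v,1),o_i,o_{i'}$. It is $-\chi(i,i')$ if they were $o_i,o_{i'},(v,1)$, and zero otherwise. Actions at the cues are irrelevant.

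Write $\kappa(\omega)=\sum_am(\omega,a)$. For $(\lambda_1,\lambda_2)=(1,0)$, the calculation in Appendix B.1 gives
$$D_{\mu,\pi}=(1-\gamma)(\gamma/5)^3\;m(\#,1)\;\big(\mu(v,1)-\pi(v,1)\big)_+\;\max_{i,i'}|\kappa(o_i)-\kappa(o_{i'})|.$$
Detection requires the target to pull the lever less often than the behaviour, so $p=1/2$. Imposing $k$ such conditions gives the following.

**Theorem 4** (Sharpness). *Fix $\gamma$ and $\lambda_1>\lambda_2=0$. For every $k\ge1$ there are POMDPs with $N=O(k^42^k)$ having*

1. *two actions and $p=2^{-k}$;*
2. *five observations and $p=1/\binom{2k}{k}$.*

Up to powers of $\log N$, the worst-case nonzero detection probability is therefore $1/N$ for two actions, and $1/N^2$ for five observations with arbitrarily many actions. Memory matters in all these environments: memoryless policies earn zero, whereas a history-dependent policy earns a positive return.

### 3.4 Two multi-step critics can hide a formula

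**Theorem 5** (Detection can encode satisfiability). *Fix $\gamma$ and distinct $\lambda_1,\lambda_2\in(0,1]$. For every 3-CNF formula with $k$ variables and $L\ge1$ clauses, there is a two-action POMDP with $|\Omega|=k+3L+5$, $|\mathcal S|=O(L(k+L))$ and distinguished observations $v_1,\dots,v_k$ such that*
$$\sigma\text{ is visible}\iff\big(\sigma(v_1,1),\dots,\sigma(v_k,1)\big)\text{ satisfies the formula}.$$

Thus $p$ is the fraction of satisfying assignments. A conjunction of $k$ variables gives $p=2^{-k}$ with $N=O(k^3)$. The construction uses one bootstrapping stage per clause. The critics agree at every stage except the last, and a nonzero value reaches that stage only if all clauses hold.

**Corollary 6** (Complexity dichotomy). *Fix rational $\gamma$ and distinct rational $\lambda_1,\lambda_2$. Deciding whether a POMDP given by rational tables has a witness is in RP if $\lambda_1\lambda_2=0$, and is NP-complete otherwise.*

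The signals in these constructions are small. This is unavoidable for every choice of trace parameters.

**Theorem 7** (Rare signals are faint). *There is a constant $C_\gamma$, depending only on $\gamma$, such that every witness in every POMDP satisfies*
$$p\ \ge\ \left(\frac{(1-\gamma)D_{\mu,\pi}}{4R_{\max}}\right)^{C_\gamma}.$$

### 3.5 Restoring almost-everywhere detection

A *trace rule* assigns to each pair of fully supported action distributions $\mu(\omega,\cdot),\pi(\omega,\cdot)$ a vector $0\le m(\omega,\cdot)\le\pi(\omega,\cdot)$. Its discrepancy is defined as in Section 2.2. Retrace, importance sampling ($m_x=\pi_x$) and tree backup ($m_x=\mu_x\pi_x$; Precup et al., 2000) are all *semialgebraic*: their graphs are described by finitely many polynomial equations and inequalities.

Fix an irrational $\eta>0$ and write $\rho_x=\pi_x/\mu_x$. Define *tilted Retrace* by the coefficient
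$$c_x=\lambda\min\{\rho_x^{1+\eta},\rho_x^{-\eta}\}.\tag{3}$$
It never exceeds the Retrace coefficient, equals $\lambda$ on policy, and tends to Retrace as $\eta\to0$. Its discrepancy vanishes for Markov observations, because the target value then has zero residual in (1).

**Theorem 8** (A universal trace rule). *Fix distinct $\lambda_1,\lambda_2\in[0,1]$.*

1. *If $Q(\mu,\pi,\lambda_1m)\ne Q(\mu,\pi,\lambda_2m)$ for some admissible $(\mu,\pi,m)$, then tilted Retrace detects at almost every pair.*
2. *For every semialgebraic trace rule, there is a POMDP that this rule detects at no fully supported pair and that tilted Retrace detects at almost every pair.*

The tilted rule has the same cells as Retrace, and it also has a kink at $\rho=1$. What it removes is the algebraic relation between the trace and the policies. A finite environment can exploit such a relation to cancel the signal.

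## 4 LIMITATIONS & FUTURE WORK

Our results concern exact fixed points, tabular policies and rewards without an entropy bonus. They describe how often the discrepancy is nonzero, and give no sample complexity for estimating it. In particular, the additional signal from the tilt may be very small. The environments of Theorem 5 are tuned to the trace parameters, as Corollary 3 shows they must be. When both actions and observations are unrestricted, we locate the optimal exponent of $N$ only between 2 and 3. We have not optimised $C_\gamma$, and we have not tested whether a TD(0) critic or a tilted trace improves memory learning in practice.

## 5 CONCLUSION

Off-policy evaluation detects more than on-policy evaluation, but the additional environments need not be detected almost everywhere. Comparing against one-step TD guarantees that polynomially many random targets suffice. With two multi-step critics, deciding whether any revealing pair exists is NP-complete. An irrational tilt of the trace removes the need to search.

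## REFERENCES

C. Allen, A. Kirtland, R. Y. Tao, S. Lobel, D. Scott, N. Petrocelli, O. Gottesman, R. Parr, M. Littman, and G. Konidaris. Mitigating partial observability in sequential decision processes via the lambda discrepancy. *NeurIPS*, 2024.

P. Amireddy, A. R. Behera, S. Srinivasan, and M. Sudan. A near-optimal polynomial distance lemma over Boolean slices. arXiv:2507.03193, 2025.

Anonymous. Retracing the λ-discrepancy: Memory learning from off-policy data. Submission to ICLR 2027, 2026.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 49, 1989.

R. H. Fox. Free differential calculus I. *Annals of Mathematics*, 57, 1953.

R. Meshulam. An uncertainty inequality for groups of order pq. *European Journal of Combinatorics*, 13, 1992.

B. S. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 107, 2020.

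R. Munos, T. Stepleton, A. Harutyunyan, and M. Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.

D. Precup, R. S. Sutton, and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27, 1980.

## A FROM ONE WITNESS TO MANY

**Relation to prior work.** The operator (1) and the use of clipping cells come from Anonymous (2026), who builds on the analytic argument of Allen et al. (2024). The last step of Lemma 9 is the support-times-rank inequality behind finite uncertainty principles (Donoho & Stark, 1989; Meshulam, 1992). We take the embedding of cubes into balanced strings through perfect matchings from Amireddy et al. (2025). Their sampling guarantee is approximate, whereas Lemma 10 uses an exact coupling so that no loss accumulates across rows. The cancellation in Appendix B.1 resembles the behaviour of commutators in the free differential calculus of Fox (1953).

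We use three standard facts.

- A nonzero real-analytic function on a connected open set has a null zero set (Mityagin, 2020).
- A nonzero polynomial of degree $d$ vanishes on at most a $d/h$ fraction of a grid with $h$ points per axis (Schwartz, 1980).
- A polynomial of degree at most $d$ that is nonzero somewhere on a Boolean cube is nonzero on at least a $2^{-d}$ fraction of it (see Amireddy et al., 2025, Theorem 2.1).

Let $\mathbb A$ denote the affine hull of $\Pi\times\Pi$.

### A.1 The law of the pattern

*Proof of Lemma 1.* Rows of uniform policies are independent, so consider one row. Fix a pattern with $j$ ones, where $1\le j\le n-1$, and actions $b,b'$ with $\sigma_b=1$ and $\sigma_{b'}=0$. Eliminate $\mu_b$ and $\pi_{b'}$ by normalisation. The change from the remaining coordinates to $m$ and the gaps $|\mu_a-\pi_a|$, $a\ne b,b'$, is linear on the cell and has determinant $\pm1$.

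Given $m$, put $t=1-\sum_am_a$. The $j$ gaps where $\sigma_a=1$ are positive and sum to $t$, as do the other $n-j$ gaps. The cell therefore has volume
$$\frac1{(j-1)!\,(n-j-1)!}\int_{m>0,\ t>0}t^{n-2}\,dm,$$
which is proportional to $\binom{n-2}{j-1}$. This binomial coefficient also counts the extensions of the pattern to a balanced string of length $2n-2$. Hence the pattern has probability $\binom{n-2}{j-1}/\binom{2n-2}{n-1}$. ∎

### A.2 Exchanging behaviour and target

A *cube* is a set $\sigma_0+G$, where $\sigma_0$ is a pattern and $G\subseteq\mathbb F_2^X$ is spanned by the indicators of disjoint sets, called blocks. We use two kinds.

- In a *row cube*, the blocks are the rows.
- In an *anchored cube*, every row has two coordinates $b_\omega,b'_\omega$ outside all blocks, with $\sigma_0(b_\omega)=1$ and $\sigma_0(b'_\omega)=0$.

Both kinds consist of patterns. A set of patterns is *$R$-thick* if it contains at least a $1/R$ fraction of every row cube or anchored cube that it meets.

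**Lemma 9** (Exchange). *Let $f(\xi;m)=\sum_{i=1}^R\alpha_i(\xi)\beta_i(m)$, with polynomials $\alpha_i$ on $\mathbb A$ and $\beta_i$ on $\mathbb R^X$. Put $f^\sigma(\xi)=f(\xi;m^\sigma(\xi))$. Then the set $U$ of patterns with $f^\sigma\not\equiv0$ is $R$-thick.*

*Proof.* Let $C=\sigma_0+G$ be a row cube or an anchored cube meeting $U$. For $\tau\in G$, let $S_\tau$ exchange $\mu_x$ and $\pi_x$ wherever $\tau_x=1$. For a row cube this is an affine bijection of $\mathbb A$. For an anchored cube, also reset $\mu(b_\omega)$ and $\pi(b'_\omega)$ to restore the row sums. Then $S_\tau$ permutes a system of independent coordinates, so it is again an affine bijection of $\mathbb A$.

For $\sigma\in C$, the map $m^\sigma$ never reads a reset coordinate. In both cases, therefore,
$$m^{\sigma+\tau}(S_\tau\xi)=m^\sigma(\xi)\qquad(\sigma\in C,\ \tau\in G).$$
Choose $\xi$ at which the finitely many nonzero polynomials $f^\sigma\circ S_\tau$, for $\sigma\in U\cap C$ and $\tau\in G$, are all nonzero. Consider the $G\times C$ matrix
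$$A_{\tau,\sigma}=f\big(S_\tau\xi;\,m^\sigma(\xi)\big)=f^{\sigma+\tau}(S_\tau\xi).$$
The first expression shows that its rank is at most $R$. The second shows that row $\tau$ has support exactly $(U\cap C)+\tau$, so no column is zero. Some set of at most $R$ rows spans the row space, and their supports must cover $C$. Hence $R\,|U\cap C|\ge|C|$. ∎

### A.3 Three exchanges reach the law of the pattern

**Lemma 10** (Thick sets have large measure). *Let $U$ be nonempty and $R$-thick. If $n=2$, then $\nu(U)\ge1/R$. For every $n$, $\nu(U)\ge R^{-2}\max\{R^{-1},2^{-|\Omega|}\}$.*

*Proof.* For $n=2$, all patterns form one row cube, on which $\nu$ is uniform.

In general, represent each row by a balanced string of length $2n-2$. Say that a tuple of strings lies in $U$ if the pattern formed by their first $n$ bits does. All random choices below are independent across rows.

For a perfect matching $H$ of the $2n-2$ positions, let $C_H$ be the set of strings with opposite bits on every pair. Since $H$ has only $n-1$ pairs, some pair lies within the first $n$ positions. Call the first such pair its anchor. To *refresh* a string in $C_H$, flip both bits of each non-anchor pair independently with probability $1/2$. Refreshing all rows makes the pattern uniform on an anchored cube containing the previous pattern. A tuple in $U$ thus remains in $U$ with probability at least $1/R$.

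Start from a tuple in $U$. In each row, choose a matching $H_0$ that pairs its zeros with its ones. Complement each row with probability $1/2$, and then refresh along $H_0$. The first operation is uniform on a row cube of size $2^{|\Omega|}$, and the two together produce the uniform law on $\prod_\omega C_{H_0}$. Hence this law gives $U$ mass at least
$$R^{-1}\max\{R^{-1},2^{-|\Omega|}\}.\tag{4}$$

We now generate the same law differently. In each row, draw a uniform perfect matching $H$ and then a uniform $s\in C_H\cap C_{H_0}$. The intersection is nonempty, because the union of two perfect matchings is bipartite. Transposing the positions of a pair of $H_0$ preserves the law of $(H,s)$, and these transpositions generate a group acting transitively on $C_{H_0}$. Thus $s$ is uniform on $C_{H_0}$, and the resulting tuple lies in $U$ with probability at least (4).

Finally, refresh $s$ along $H$, which loses at most another factor $R$. The set $C_H\cap C_{H_0}$ is closed under complementation, so given $H$ the orientation of its anchor is uniform. The refreshed string is therefore uniform on $C_H$. Averaging over $H$ makes it a uniform balanced string. By Lemma 1, the final pattern has law $\nu$. ∎

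### A.4 Detection with a one-step critic

*Proof of Theorem 2.* Put $q^0=Q(\mu,\pi,0)$ and $\delta=r+\gamma K(\pi)Jq^0-Jq^0$. Both are rational in $(\mu,\pi)$. By (1) and uniqueness of the fixed point,
$$D_{\mu,\pi}=0\iff W_\mu\,\operatorname{adj}\!\big(I-\gamma\lambda_1K(m)\big)\,\delta=0,\tag{5}$$
where $\operatorname{adj}$ is the adjugate. Choose a witness inside a cell, and a coordinate $x$ at which the vector in (5) is nonzero. Regard that coordinate as a function $f(\mu,\pi;m)$, with $m$ an independent variable.

Row $x$ of $W_\mu$ is supported on a fixed set of at most $|\mathcal S|$ entries. The vector $\delta$ lies in the fixed space spanned by $r$, the $|\Omega|n$ columns of $J$, and the $|\Omega|$ vectors $(z,a)\mapsto\Pr(\omega'\mid z,a)$. Each of the last two families sums to the all-ones vector, so this space has dimension at most $|\Omega|(n+1)$.

Expanding both factors in fixed bases and clearing denominators puts $f$ in the form of Lemma 9 with $R=N$. Its set $U$ contains the pattern of the witness, and $U\subseteq V$ by (5). Lemma 10 completes the proof. ∎

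*Proof of Corollary 3.* Let $V^*$ consist of the patterns whose cells contain a point where $\lambda\mapsto Q(\mu,\pi,\lambda m)$ is nonconstant. Then $V\subseteq V^*$ for all trace parameters, so $V^*$ is nonempty. Choose one such point in each of these cells. A nonconstant rational function of $\lambda$ takes each value finitely often. Hence, for each $\lambda_2$, we have $V=V^*$ for all but finitely many $\lambda_1$. Applying this with $\lambda_2=0$ shows that $\nu(V^*)$ satisfies the bounds of Theorem 2. This proves the first claim.

For the second, the target is fully supported and has a density, and $(\mu,\pi)$ has the same pattern as $(\mu',\pi')$. By Fubini's theorem, for almost every $\mu$, almost every target with a visible pattern detects. The probability of detection is therefore $\nu(V)$. ∎

### A.5 Strong witnesses

*Proof of Theorem 7.* The witness $(\mu,\pi)$ lies in the closure of the cell of some pattern $\sigma_0$. Fix a coordinate $x$ attaining $D_{\mu,\pi}$. Put $\pi_t=\mu+t(\pi-\mu)$ and $g_\sigma(t)=F^\sigma(\mu,\pi_t)_x$. We have
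$$m^\sigma(\mu,\pi_t)=\mu+t\,\sigma\odot(\pi-\mu),$$
where $\odot$ is the coordinatewise product. The difference of the critics is analytic in $(\pi,m)$ near $(\mu,\mu)$. Hence the coefficient of $t^k$ in $g_\sigma$ is a polynomial $h_k(\sigma)$ of degree at most $k$. It vanishes at every pattern outside $V$.

For $\sigma=\sigma_0$, each critic's matrix $M$ in (2) is affine in $t$ and stochastic at $t=0$ and $t=1$. Its norm at complex $t$ is thus at most $|t|+|1-t|$. It follows that $g_{\sigma_0}$ is holomorphic and bounded by $4R_{\max}/(1-\gamma)$ on the ellipse
$$|t|+|1-t|<\frac{1+\gamma}{2\gamma}.$$
It is not identically zero, since $|g_{\sigma_0}(1)|=D_{\mu,\pi}$. Let $k$ be its order of vanishing at zero. Let $\psi$ map the ellipse conformally onto the unit disc with $\psi(0)=0$. The Schwarz lemma gives
$$\frac{(1-\gamma)D_{\mu,\pi}}{4R_{\max}}\le|\psi(1)|^k.$$

On a cube, each $\sigma_x$ is an affine function of at most one Boolean parameter. The set of patterns where $h_k\ne0$ is therefore $2^k$-thick, and it contains $\sigma_0$. Lemma 10 gives $p\ge8^{-k}$. The theorem follows with $C_\gamma=\log8/\log(1/|\psi(1)|)$. ∎

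## B ENVIRONMENTS WITH PRESCRIBED VALUES

### B.1 A realisation lemma

Let $\Omega$ contain a marker $\#$ and cues $o^j_i$, for $0\le j\le L$ and $i\in\{1,2,3\}$ read modulo 3. It may also contain ordinary observations. Put $e=(\#,1)$ and $Y^j_i=\sum_ay(o^j_i,a)$.

**Lemma 11** (Realisation). *Let $P_0,\dots,P_L$ be polynomials in the coordinates of $\mu$ and $y$ outside the row of $\#$. Let $\ell$ be the sum of $\deg+3$ over all their monomials. There are $\epsilon>0$ and a POMDP with $|\mathcal S|\le|\Omega|(2+6n^2\ell)$ such that, at every admissible triple, $Q$ vanishes outside the cues and*
$$Q(o^j_i,a)=q^j_i:=\epsilon\,y_e\,P_j(\mu,y)\,(Y^j_{i+1}-Y^j_{i+2})\,B_{j-1},\tag{6}$$
*where $B_{-1}=1$ and $B_j=(1-Y^j_1)\,q^j_1$.*

*Proof.* **Construction.** Histories are words over $X$. For a word $u$, write $\mu^u$ and $y^u$ for the products of the corresponding coordinates. Put $\theta=\gamma/|\Omega|$.

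Write each monomial of $P_j$ as $c\,\mu^uy^v$, for words $u$ and $v$. For all $i\ne i'$ and all actions $a,a'$, form the word
$$w=u\,(o^j_i,a)\,(o^j_{i'},a')\,v\,e\qquad\text{with weight}\qquad\frac{\epsilon\,c\,\chi(i,i')}{(1-\gamma)\,\theta^{|w|-1}},$$
where $\chi$ is as in Section 3.3. Let $f_j(w)$ be the total weight assigned to $w$ by $P_j$. In every constructed word, $e$ occurs exactly once, at the end. No constructed word is therefore a proper prefix of another.

The first observation is uniform. After history $w$, the reward is $f_0(w)$ and the next observation has law
$$\mathrm{Uniform}(\Omega)+\gamma^{-1}\sum_{j\ge1}f_j(w)\big(\mathbf 1_{o^{j-1}_1}-\mathbf 1_\#\big).$$
For small $\epsilon$, this is a probability law and the rewards lie in $[-1,1]$. The latent state stores the current observation together with the preceding history, as long as that history is empty or a proper prefix of a constructed word. Otherwise it stores a sink symbol in place of the history. This gives the stated number of states.

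**Occupancy.** By the prefix property, all observations along a constructed word $w$ are drawn uniformly, so it occurs with probability $|\Omega|^{-|w|}\mu^w$. Exchanging its two displayed cue letters preserves this probability and negates its weight. The perturbations therefore cancel, and each $\omega_t$ is uniform under every memoryless policy.

**Fixed point.** Let $q$ be the proposed value function and put $b(\omega)=\sum_a(\pi-y)(\omega,a)\,q(\omega,a)$. Then $b(o^j_1)=B_j$ and $b(\#)=0$. Also $\sum_\omega b(\omega)=0$, because
$$\sum_i(1-Y_i^j)(Y^j_{i+1}-Y^j_{i+2})=0.$$
Given history $w$, the expectation of the reward plus $\gamma b$ at the next observation is thus $\sum_{j\ge0}f_j(w)B_{j-1}$. Expanding the second form of (1) over histories gives
$$(\mathcal Rq)(x)=(1-\gamma)\sum_jB_{j-1}\sum_wf_j(w)\,\theta^{|w|-1}\sum_{w=w'xw''}\mu^{w'}y^{w''}.$$
Here $(1-\gamma)\theta^{|w'|}\mu^{w'}$ is the posterior probability of the prefix, and $\theta^{|w''|}y^{w''}$ is the discounted trace weight of the suffix.

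Splits outside the two displayed cue positions cancel when those two letters are exchanged. Splits at the second cue position cancel because each row of $\mu$ sums to one and $\sum_i\chi(i,i')=0$. Splits at the first cue position, with $x=(o^j_i,a)$, contribute $\epsilon c\,\mu^uy^vy_e(Y^j_{i+1}-Y^j_{i+2})B_{j-1}$ for each monomial. Their sum is (6). Hence $\mathcal Rq=q$, and uniqueness finishes the proof. ∎

The same cancellation shows that every memoryless policy earns zero. If $f_0\ne0$, it takes a positive value. An agent then earns a positive return by acting uniformly before the marker, and choosing action 1 there exactly when the resulting reward is positive.

The example of Section 3.3 is the case $L=0$, $P_0=\mu(v,1)-y(v,1)$ and $\epsilon=(1-\gamma)(\gamma/5)^3$.

### B.2 Sharpness

*Proof of Theorem 4.* Let $I$ be a set of $k$ coordinates at ordinary observations. Apply Lemma 11 with $L=0$ and $P_0=\prod_{x\in I}(\lambda_1\mu_x-y_x)$, so that $\ell=(k+3)2^k$. The TD(0) value is zero, and
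$$D_{\mu,\pi}=\epsilon\lambda_1^{k+2}\,m_e\max_{i,i'}|\kappa(o^0_i)-\kappa(o^0_{i'})|\prod_{x\in I}(\mu_x-\pi_x)_+.$$
The factors before the product are nonzero almost everywhere. Thus $p$ is the $\nu$-probability that $\sigma_x=1$ for all $x\in I$.

For the first claim, take two actions and $k$ ordinary observations, and let $I$ contain action 1 at each. For the second, take one ordinary observation and $n=k+1$, and let $I$ contain $k$ of its actions. Lemma 1 gives $p=2^{-k}$ and $p=1/\binom{2k}k$, respectively. In both cases Lemma 11 gives $N=O(k^42^k)$. ∎

### B.3 Encoding a formula

*Proof of Theorem 5.* Use two actions and ordinary observations $v_1,\dots,v_k$ and $*$.

**Prescribing the two critics separately.** For $h\in\{1,2\}$, put
$$E_h(y)=\prod_{a=1}^2\big(\lambda_h\mu(*,a)-y(*,a)\big).$$
Some action satisfies $m(*,a)=\mu(*,a)$, so $E_h(\lambda_hm)=0$ for every policy pair. In contrast, $E:=E_2(\lambda_1m)E_1(\lambda_2m)$ is nonzero almost everywhere. Given polynomials $A_1,A_2$ in $(\mu,m)$, define
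$$P(\mu,y)=E_2(y)\,E_1\!\left(\tfrac{\lambda_2}{\lambda_1}y\right)A_1\!\left(\mu,\tfrac y{\lambda_1}\right)+E_1(y)\,E_2\!\left(\tfrac{\lambda_1}{\lambda_2}y\right)A_2\!\left(\mu,\tfrac y{\lambda_2}\right).$$
Then $P(\mu,\lambda_hm)=E\cdot A_h(\mu,m)$ for both $h$. This step requires both trace parameters to be positive.

**Clauses.** Associate the positive literal of variable $i$ with the coordinate $(v_i,1)$, and its negation with $(v_i,2)$. Let $C_j=\sum_x(\mu_x-m_x)$, summed over the literals of clause $j$. On a cell, $C_j$ is positive if the pattern satisfies the clause and zero otherwise.

Write $\kappa^j_i=\kappa(o^j_i)$. By the preceding step, we can choose polynomials with
$$P_0(\mu,\lambda_hm)=E\lambda_h^{-2},\qquad P_j(\mu,\lambda_hm)=E\lambda_h^{-2}\big(1-\lambda_{3-h}\kappa^{j-1}_1\big)\,C_j\,t_{j,h}\quad(1\le j\le L),$$
where $t_{j,h}=1$ except that $t_{L,2}=2$. Each has bounded degree and a bounded number of monomials, so Lemma 11 gives the stated size.

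By (6), critic $h$ has values $q^j_i=(\kappa^j_{i+1}-\kappa^j_{i+2})\,z_{j,h}$, where $z_{0,h}=\epsilon m_eE$ and
$$z_{j,h}=\epsilon m_eE\,(1-\lambda_1\kappa_1^{j-1})(1-\lambda_2\kappa_1^{j-1})(\kappa_2^{j-1}-\kappa_3^{j-1})\;C_j\,t_{j,h}\,z_{j-1,h}.$$
The critics agree at all stages $j<L$, while $z_{L,2}=2z_{L,1}$. Consequently, $D_{\mu,\pi}$ equals $\prod_jC_j$ times a function that is nonzero almost everywhere. A pattern is therefore visible exactly when it satisfies every clause. ∎

*Proof of Corollary 6.* By Cramer's rule, each $F^\sigma$ has a numerator whose degree is polynomial in $N$. Each cell contains an explicit box, in independent policy coordinates, whose side is inverse-polynomial in $n$. For its centre, take $\mu$ uniform, and obtain $\pi$ by moving mass $1/(2n)$ evenly from the ones to the zeros of each row.

By Schwartz's lemma, if $\sigma$ is visible, at least half of the points of a grid in this box with polynomially many values per axis are witnesses. A grid point can be checked exactly in polynomial time using (2). This proves membership in NP.

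If $\lambda_1\lambda_2=0$, sample a pattern using Lemma 1 and test a random point of its grid. By Theorem 2, $O(N^3)$ repetitions find a witness with probability at least $1/2$ whenever one exists. This proves membership in RP.

If both parameters are positive, the construction of Theorem 5 takes polynomial time, since $\epsilon$ can be chosen rational and inverse-polynomial. It reduces 3-SAT to the existence of a witness. ∎

## C TRACE RULES

*Proof of Theorem 8.* **First claim.** By hypothesis, some coordinate of $Q(\mu,\pi,\lambda_1m)-Q(\mu,\pi,\lambda_2m)$ has a nonzero numerator
$$\sum_{d\in\mathbb N^X}A_d(\mu,\pi)\,m^d,\tag{7}$$
a finite sum in which the $A_d$ are polynomials on $\mathbb A$. Its denominator does not vanish at admissible triples.

Fix a pattern $\sigma$ and put $s_x=2\sigma_x-1$. On its cell, tilted Retrace has $m_x=m^\sigma_x\,\rho_x^{\eta s_x}$. In each row choose $b,b'$ with $\sigma_b=1$ and $\sigma_{b'}=0$, so that $\rho_b<1<\rho_{b'}$. Use as coordinates all the ratios $\rho_a$, together with the probabilities $\mu_a$ for $a\ne b,b'$. The equations $\sum_a\mu_a=\sum_a\rho_a\mu_a=1$ determine $\mu_b$ and $\mu_{b'}$ rationally. These coordinates thus identify the cell with an open subset of a positive orthant, with a rational inverse map.

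After substituting and clearing denominators, (7) becomes
$$\sum_d\widetilde A_d\prod_x\rho_x^{\eta s_xd_x},$$
where the $\widetilde A_d$ are polynomials in the new coordinates, not all zero. Expand them into monomials. Since $\eta$ is irrational, different terms have different real exponent vectors. Power functions with distinct exponent vectors are linearly independent on every open set, as they become distinct exponentials in logarithmic coordinates.

The expression is therefore a nonzero analytic function on the connected cell, and its zero set is null. There are finitely many cells, so the claim follows.

**Second claim.** Take two ordinary observations. As the policies on these rows and $\lambda\in[0,1]$ vary, the given rule produces a semialgebraic set of points $(\mu,y)=(\mu,\lambda m)$. Semialgebraic maps do not increase dimension, so this set has dimension at most $4(n-1)+1=4n-3$. It lies in the affine space where both rows of $\mu$ sum to one, which has dimension $4n-2$. A semialgebraic set has the same dimension as its Zariski closure (both facts are in Bochnak et al., 1998, Section 2.8). Hence some polynomial $P_0$ vanishes on the set without vanishing on the whole affine space.

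Apply Lemma 11 with $L=0$. Under the given rule, all values vanish for every fully supported pair and every $\lambda$.

For unrestricted weights, the value at the first cue is the nonzero polynomial $\epsilon y_eP_0(\mu,y)(Y^0_2-Y^0_3)$. Its homogeneous components in $y$ all have degree $d\ge1$. Passing to the difference between $y=\lambda_1m$ and $y=\lambda_2m$ multiplies each by $\lambda_1^d-\lambda_2^d\ne0$. The difference is therefore a nonzero polynomial. Admissible triples contain an open subset of $\mathbb A\times\mathbb R^X$, so it is nonzero at one of them, and the first claim applies. ∎
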